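# Empirical risk minimization in a fixed class is optimal for the Model Selection aggregation of large dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In model selection aggregation with the quadratic risk, *empirical risk minimization* (ERM) is known to be far from optimal, both in the dictionary and in its convex hull. We show that another choice of class repairs it. For every dictionary $F$ of $M$ functions bounded by $b$ and every sample size $n$, there is one deterministic finite class $G\supset F$ with the following property. For every distribution with $|Y|\le b$ and every $u>0$, with probability at least $1-e^{-u}$, the risk of every empirical minimizer in $G$ exceeds the best risk in $F$ by at most $cb^2(\log M+\log n+u)/n$. This is the optimal rate in deviation when $M$ is at least a fixed power of $n$. It is also optimal for every $M$ when the failure probability is at most a fixed negative power of $n$. The elements of $G$ are nonlinear functions of the dictionary, and no efficient algorithm is claimed.

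## 1 Introduction and main results

This note asks whether one can aggregate optimally by doing nothing more than least squares in a class chosen in advance.

Let $\mathcal X$ be a measurable space and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathcal X\times[-b,b]$. The risk and the empirical risk of a function $f$ are
$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
When $f$ depends on the data, $R(f)$ is computed conditionally on them.

A *dictionary* is a set $F$ of $M$ measurable functions from $\mathcal X$ to $[-b,b]$. The *Model Selection (MS) aggregation* problem asks for a procedure $\tilde f$ such that, whatever the distribution, with probability at least $1-e^{-u}$,
$$R(\tilde f)\le\min_{f\in F}R(f)+cb^2\,\frac{\log M+u}{n}.\tag{1.1}$$
This residual term is optimal as long as it is smaller than $b^2$ (see [16], and [7] for the formulation in deviation).

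ERM in $F$ does not satisfy (1.1), because every procedure with values in $F$ has a worst-case residual of order at least $\sqrt{(\log M)/n}$ [8]. The obstacle is the lack of convexity, which suggests enlarging $F$ before minimizing. Lecué and Mendelson [11, 12] studied the first candidate, $\mathrm{conv}(F)$, and found that it fails almost as badly. For $\sqrt n\le M\le\exp(cn^{1/3})$, they constructed in [12] a dictionary for which, with constant probability, ERM in $\mathrm{conv}(F)$ has a residual of order
$$\frac1{\sqrt{n\log(eM/\sqrt n)}}.\tag{1.2}$$
The same procedure is optimal for convex aggregation, where the benchmark is $\mathrm{conv}(F)$ itself [12, 10].

The published procedures that achieve (1.1) all have a further ingredient. Some minimize $R_n$ in a set selected using the data [2, 11, 5]. Others modify the criterion, as $Q$-aggregation does [13], or average the iterates of a sequential algorithm [18]. Exponential weights at high temperature were recently shown to be optimal in expectation [6], though they are not optimal in deviation. A recent comparison of these methods can be found in [7].

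Our first result is that, for large dictionaries, no further ingredient is needed.

**Theorem A** *There is an absolute constant $c_0$ with the following property. Let $n,M\ge2$, and let $F$ be a dictionary of $M$ functions bounded by $b$. There is a finite class $G\supset F$ of measurable functions bounded by $2b$, depending only on $F$, $b$ and $n$, such that for every distribution of $(X,Y)$ with $|Y|\le b$ and every $u>0$, with probability at least $1-e^{-u}$, every minimizer $\hat g$ of $R_n$ in $G$ satisfies*
$$R(\hat g)\le\min_{f\in F}R(f)+c_0b^2\,\frac{\log M+\log n+u}{n}.$$

If $M\ge n^a$ or $e^{-u}\le n^{-a}$ for some $a>0$, this is (1.1) with $c=c_0(1+1/a)$. In particular, ERM in $G$ is optimal at all confidence levels throughout the range in which the convex hull suffers (1.2).

The order of the quantifiers matters. The class is deterministic, the distribution may be chosen with full knowledge of it, and the probability refers to the sample alone. Applying the theorem to the coordinate functions on $[-b,b]^M$ even gives a single set of maps $[-b,b]^M\to\mathbb R$ that serves all dictionaries of size $M$. There is no conflict with the slow rates known for nonconvex classes [14], since $\hat g$ is compared with the best element of $F$ and not of $G$.

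The theorem also applies to infinite classes through nets. If a class bounded by $b$ has a $(b/n)$-net of cardinality $M$ in the uniform norm, the same bound holds relative to the infimum of the risk over that class. Thus a bounded model that is Lipschitz in $p$ bounded parameters, convex or not, has an enlargement in which ERM satisfies an exact oracle inequality with residual of order $(p\log n+u)/n$.

We do not know whether the additive term $\log n$ can be removed. Optimality at a constant confidence level when $M=n^{o(1)}$ is therefore not established here. Moreover, $G$ is very large, its elements need not lie in $\mathrm{span}(F)$, and the constant $c_0$ is far from practical.

Theorem A follows from a statement in which no distribution appears. It says that every dictionary lies in a set of logarithmic local dimension that is star-shaped, on average, around each element of the dictionary.

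**Theorem B** *There are absolute constants $0<\tau<1$ and $c_1\ge1$ with the following property. Let $n,M\ge2$, and let $F$ be a dictionary of $M$ functions bounded by $1$. There is a finite class $G\supset F$ of measurable functions bounded by $2$ such that:*

1. *For every $g\in G$ and $w\in F$ there is a probability measure $\mu$ on $G$ for which, pointwise on $\mathcal X$,*
$$\Big|\int(h-w)\,d\mu(h)-\tau(g-w)\Big|\le\frac{c_1}n,\qquad\int(h-w)^2\,d\mu(h)\le\frac\tau2(g-w)^2+\frac{c_1}n .$$
2. *For every $x_1,\dots,x_n\in\mathcal X$ and $0<\delta\le r$, a subset of $\{(g(x_i))_{i\le n}:g\in G\}\subset\ell_2^n$ that is $\delta$-separated and has diameter at most $r$ has at most $(2r/\delta)^{c_1\log(Mn)}$ elements.*

The new content is Theorem B. Deducing Theorem A from it follows the offset method of Liang, Rakhlin and Sridharan [15], developed for Audibert's star procedure [2] (see also [9]). The sampling argument in Section 3.5 is Dudley's [3], localized in the spirit of shallow packing lemmas [4]. The convex hull condition in Proposition 3.1 is the dual form of weak learnability, as in [1].

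Throughout, $c,C,C_1,\dots$ are positive absolute constants, and $c$ and $C$ may change from one occurrence to the next. We write $P$ and $P_n$ for the true and empirical means. A *sign function* is a measurable map from $\mathcal X$ to $\{-1,1\}$.

## 2 On the geometry of an enlarged dictionary

This section is informal and is not used in the proofs.

The simplest way to obtain part 1 of Theorem B is to close $F$ under the maps $g\mapsto(g+w)/2$, $w\in F$. This produces the sums $\sum_k2^{-k}f_{i_k}$, in which about $\log n$ terms matter. If the dictionary contains functions of many different sizes, all these terms can be comparable, and the local dimension becomes $\log n\cdot\log M$. A good class must therefore forget the earlier steps.

Part 1 permits forgetting, since the new function $h$ has to move in the right direction only on average. However, it also forces $h$ to be close to $w$ wherever $g$ is. So $h$ must know where $g$ and $w$ cancel, and this information tends to accumulate. Two devices prevent that.

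The first is rounding. We require $g-f'$, for some $f'\in F$, to take its values in a grid. The distance from $w-f'$ to the grid is then a lower bound for $|g-w|$ that involves only two elements of the dictionary. This lets us write $g-w$ as a sum of four terms, each dominated by $4|g-w|$ up to a constant. The whole past is then stored in two sign functions.

The second device controls those signs. To get the right mean, the class of signs must be stable, on average and up to a constant factor, under multiplication by the indicators of certain sets. We arrange the successive multiplications in a tree. At each edge, at least half of the remaining points, on average, are discarded and receive a sign that looks random. A long branch can then match a prescribed pattern only if few points remain, and in that case its continuation hardly matters.

## 3 Proof of the existence of the enlargement (Theorem B)

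### 3.1 A class of signs

**Proposition 3.1** *Let $n\ge2$, let $\mathcal B$ be a family of $m\ge2$ measurable subsets of $\mathcal X$, and set $\kappa=\log(mn)$. There is a finite class $H=-H$ of sign functions such that:*

1. *$H$ contains the constant $1$ and the functions $2\cdot\mathbb 1_B-1$, $B\in\mathcal B$.*
2. *$\mathbb 1_B\,\eta\in10\,\mathrm{conv}(H)$ for every $B\in\mathcal B$ and $\eta\in H$.*
3. *Let $\eta_0\in H$, $T\ge0$ and $x_1,\dots,x_k\in\mathcal X$ with $k\le n$. The set $\{(\eta(x_i))_{i\le k}:\eta\in H\}$ has at most $(2+T/\kappa)^{C\kappa}$ elements within Hamming distance $T$ of $(\eta_0(x_i))_{i\le k}$.*

**Proof.** All our functions will be constant on the atoms of the algebra generated by $\mathcal B$. We may therefore assume that $|\mathcal X|\le2^m$, so any class of sign functions is finite. We may also assume that the points in part 3 are distinct.

*The class.* Consider finite words in the alphabet $\mathcal B\times\{-1,1\}$. To each word $\omega$ and each $B\in\mathcal B$ attach two sign functions $\pi_{\omega,B}$ and $\pi'_{\omega,B}$, to be chosen later. Set $N_\emptyset=\mathcal X$ and $\chi_\emptyset=0$. For a child $\omega'=\omega(B,s)$ of $\omega$, set
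$$N_{\omega'}=N_\omega\cap B\cap\{\pi_{\omega,B}=s\},\qquad\chi_{\omega'}=\chi_\omega+\pi'_{\omega,B}\,\mathbb 1_{N_\omega\setminus N_{\omega'}} .$$
Thus $\chi_\omega$ vanishes on $N_\omega$ and equals $\pm1$ elsewhere, and extending $\omega$ does not change it outside $N_\omega$.

Let $H$ consist of the functions $\pm(2\cdot\mathbb 1_B-1)$ and
$$\eta=s_1\chi_\omega+s_2\mathbb 1_{N_\omega}\chi_\nu+s_3\mathbb 1_{N_\omega}\mathbb 1_{N_\nu},\tag{3.1}$$
where $\omega,\nu$ are words and $s_1,s_2,s_3\in\{-1,1\}$. These are sign functions. The choice $\omega=\nu=\emptyset$ gives the constants, so part 1 holds.

Call the functions $\pm\mathbb 1_{N_\omega}\chi_\nu$ and $\pm\mathbb 1_{N_\omega}\mathbb 1_{N_\nu}$ *elementary*. Averaging (3.1) over two of the three signs shows that they belong to $\mathrm{conv}(H)$. Since
$$\mathbb 1_B\mathbb 1_{N_\omega}=\mathbb 1_{N_{\omega(B,1)}}+\mathbb 1_{N_{\omega(B,-1)}},$$
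the product of $\mathbb 1_B$ with an elementary function is a sum of two elementary functions. A function (3.1) is a sum of three elementary functions, because $\chi_\omega=\mathbb 1_{N_\emptyset}\chi_\omega$, and $\pm(2\cdot\mathbb 1_B-1)$ is a sum of five. This proves part 2.

*The choice of $\pi$ and $\pi'$.* Set $T_0=\lceil2\log(4e^2mn)\rceil$ and $K=4mn$. Consider triples $(S,\xi,T)$, where $S\subset\mathcal X$ has at most $n$ points, $\xi\in\{-1,1\}^S$, and $T\ge T_0$ is an integer. A word $\omega$ is *good* for such a triple if
$$|S\cap N_\omega|\ge16T\qquad\text{and}\qquad|\{x\in S\setminus N_\omega:\chi_\omega(x)\ne\xi(x)\}|\le T .$$
Prefixes of good words are good. We claim that $\pi$ and $\pi'$ can be chosen so that every triple has at most $K$ good words.

Choose all the values $\pi_{\omega,B}(x)$ and $\pi'_{\omega,B}(x)$ independently and uniformly, and fix a triple. Condition on the signs attached to words of length less than $j$. These determine $N_\omega$ and $\chi_\omega$ for all words of length $j$. Suppose that such a word $\omega$ is good. Each point of $S\cap N_\omega$, independently and with probability at least $1/4$, lies outside $N_{\omega(B,s)}$ and satisfies $\pi'_{\omega,B}\ne\xi$. By Hoeffding's inequality, the child $\omega(B,s)$ is good with conditional probability at most
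$$\mathbb P\big(\mathrm{Bin}(16T,1/4)\le T\big)\le e^{-T}.$$
For distinct pairs $(\omega,B)$ with $|\omega|=j$, these events are conditionally independent.

A prefix-closed set with $K$ nonempty words involves at least $K/2$ distinct pairs $(\omega,B)$. Conditioning level by level, all its words are good with probability at most $e^{-KT/2}$. Such a set is specified by listing, in breadth-first order, which children of each of its $K+1$ words it contains. Hence there are at most $\binom{2m(K+1)}K\le(4em)^K$ such sets.

The probability that the triple has $K$ or more nonempty good words is therefore at most $(4em)^Ke^{-KT_0/2}\le e^{-K}$. No word is good when $T>n$, and the number of triples with $T\le n$ is at most $n(2^{m+1}+1)^n<e^K$. The union bound proves the claim. We fix such a choice of $\pi$ and $\pi'$ once and for all.

*Counting.* Call a word *terminal* for a triple if it is not good but all its proper prefixes are. Each triple has at most $2mK$ terminal words.

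Fix $(S,\xi,T)$, and let $\eta$ be as in (3.1) and differ from $\xi$ in at most $T$ points of $S$. Then $\omega$ and all its prefixes satisfy the second condition of goodness for $(S,s_1\xi,T)$. There are two cases.

- If $\omega$ is not good for this triple, its terminal prefix $\omega'$ satisfies $|S\cap N_{\omega'}|<16T$. On the rest of $S$ we have $\eta=s_1\chi_{\omega'}$.
- If $\omega$ is good, apply the same reasoning to $\nu$ and the triple $(S\cap N_\omega,s_2\xi,T)$. Either $\nu$ is good, or its terminal prefix, together with $\omega,s_1,s_2$, determines $\eta$ on all but $16T$ points of $S$.

It follows that the restrictions to $S$ within distance $T$ of $\xi$ fall into at most
$$8K^2(2m+1)^2+2m\le e^{C\kappa}$$
groups, in each of which all members agree outside a set of at most $16T$ points.

For $T=T_0$, this leaves at most $e^{C\kappa}2^{16T_0}\le e^{C_1T_0}$ restrictions. If $H$ shatters $S$ and $T_0\le|S|\le n$, then $(|S|/T_0)^{T_0}\le\binom{|S|}{T_0}\le e^{C_1T_0}$. So on every set of at most $n$ points, the VC dimension of $H$ is at most $k_0=\lceil e^{C_1}T_0\rceil$, which is of order $\kappa$.

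By the Sauer–Shelah lemma, each group has at most $\sum_{j\le k_0}\binom{16T}j\le\big(e(1+16T/k_0)\big)^{k_0}$ members. Part 3 follows on replacing a real $T\ge0$ by $\lceil T\rceil+T_0$. ∎

### 3.2 Grids and rounding

Fix $\gamma=10^{-9}$ and $\tau=10^{-6}\gamma$. We define closed sets $\Gamma_\sigma\subset[-4,4]$, indexed by finite binary strings $\sigma$, through a Whitney-type refinement. A *gap* of $\Gamma_\sigma$ is a component of $[-4,4]\setminus\Gamma_\sigma$.

Let $\Gamma_\emptyset=\{-4,0,4\}$. Given $\Gamma_\sigma$, in each of its gaps $(t_-,t_+)$ put
$$p(\lambda)=t_-+\frac{t_+-t_-}{1+e^{-\lambda}},\qquad p_k=p(k\gamma),\quad k\in\mathbb Z .$$
For $l\in\{0,1\}$, obtain $\Gamma_{\sigma l}$ from $\Gamma_\sigma$ by adding, in every gap, the points $p_k$ with $k\equiv l\pmod2$. This set is closed, and its gaps are the corresponding intervals $(p_k,p_{k+2})$.

For $t\in[-2,2]$, let $d_\sigma(t)=\mathrm{dist}(t,\Gamma_\sigma)$, so that $d_\emptyset(t)=|t|$. Define two roundings $Q^\sigma_{-1}(t),Q^\sigma_{1}(t)\in\Gamma_\sigma$ as follows.

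- If $t\in\Gamma_\sigma$, both equal $t$.
- If $t$ lies in a gap $(t_-,t_+)$, at distance less than $(t_+-t_-)/8$ from an endpoint, both equal that endpoint.
- Otherwise, $Q^\sigma_{-1}(t)=t_-$ and $Q^\sigma_1(t)=t_+$.

These are Borel functions, and
$$|Q_s^\sigma(t)-t|\le7d_\sigma(t),\qquad s=\pm1.\tag{3.2}$$

**Lemma 3.2** *For every string $\sigma$, every $l\in\{0,1\}$, $s\in\{-1,1\}$ and $t,t'\in[-2,2]$:*

1. *$|Q_s^{\sigma l}(t)-t|\le3\gamma\,d_\sigma(t)$.*
2. *$s\big(Q_s^{\sigma0}(t)+Q_s^{\sigma1}(t)-2t\big)\ge\gamma\,d_\sigma(t)/6$.*
3. *If $v=Q_s^{\sigma l}(t)$ and $|v-t'|\le|t-t'|/4$, then $|v-t'|=d_{\sigma l}(t')$.*

**Proof.** All three statements are immediate if $t\in\Gamma_\sigma$. Otherwise write $t=p(\lambda)\in[p_k,p_{k+1}]$ in its gap $(t_-,t_+)$, and set $\ell=\gamma p'(\lambda)$. Since $p'(\lambda)=(t-t_-)(t_+-t)/(t_+-t_-)$,
$$\gamma d_\sigma(t)/2\le\ell\le\gamma d_\sigma(t).$$
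Also $|(\log p')'|\le1$, so
$$0.9\,\ell\le p_{j+1}-p_j\le1.1\,\ell\qquad\text{whenever }|j-k|\le3 .$$
In particular $|Q_s^{\sigma l}(t)-t|\le2.2\,\ell$, which gives part 1.

In part 2 the two signs are symmetric, so take $s=1$ and $p_k\le t<p_{k+1}$. In the refinement that contains $p_{k+1}$, the upper rounding of $t$ is $p_{k+1}$, because $t-p_{k-1}\ge0.9\ell>2.2\ell/8$. In the other refinement it is either $p_{k+2}$ or $p_k$. In the first case the expression in part 2 is at least $0.9\ell$. In the second, $t-p_k\le0.275\ell$, and the expression equals
$$p_{k+1}-p_k-2(t-p_k)\ge0.35\,\ell\ge\gamma d_\sigma(t)/6 .$$

For part 3, the triangle inequality gives $|v-t'|\le|v-t|/3<0.9\ell$. The two neighbours of $v$ in $\Gamma_{\sigma l}$ are at distance at least $1.8\ell$ from it. Hence $v$ is the point of $\Gamma_{\sigma l}$ nearest to $t'$. ∎

### 3.3 The class $G$

Let $L=\lceil\log_2n\rceil+1$. For $f,f'\in F$, $1\le|\sigma|\le L$ and $s=\pm1$, set
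$$V_s[f,f',\sigma]=f'+Q_s^\sigma(f-f').$$
Part 1 of Lemma 3.2 implies $d_{\sigma l}\le3\gamma d_\sigma$, and thus
$$|V_s[f,f',\sigma]-f|\le2(3\gamma)^{|\sigma|}\le2^{-|\sigma|}.\tag{3.3}$$
Let $\mathcal D$ be the family of all sets
$$\big\{x:|V_s[f,f',\sigma](x)-w(x)|>|f(x)-w(x)|/4\big\},\tag{3.4}$$
with $f,f',\sigma,s$ as above and $w\in F$.

A *frame* is a tuple $\theta=(f,f',\sigma,D,\iota)$ with $f,f'\in F$, $1\le|\sigma|\le L$, $D\in\mathcal D$ and $\iota\in\{0,1\}$. There are at most $(Mn)^C$ frames. Given a sign function $\zeta$, let $A_\theta(\zeta)$ be $D\cap\{\zeta=1\}$ if $\iota=1$, and the complement of that set if $\iota=0$. Given a second sign function $\eta$, define
$$g_{\theta,\zeta,\eta}(x)=\begin{cases}V_{\eta(x)}[f,f',\sigma](x)&\text{if }x\in A_\theta(\zeta),\\ f(x)&\text{otherwise.}\end{cases}$$
The class $G$ will consist of these functions, with $\zeta$ and $\eta$ taken from Proposition 3.1. To identify the family $\mathcal B$ that is needed, we first work with arbitrary sign functions.

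Fix $\theta$ and $w\in F$. Write $g=g_{\theta,\zeta,\eta}$, $A=A_\theta(\zeta)$ and $V_s=V_s[f,f',\sigma]$, and let $D_s$ be the set (3.4). Define:

| $j$ | $A_j$ | $f_j$ | $\sigma_j$ | $\zeta_j$ |
|---|---|---|---|---|
| 1 | $A$ | $f'$ | $\sigma$ | $\eta$ |
| 2 | $A^c$ | $f$ | $\emptyset$ | $\zeta$ |
| 3 | $D_1\cap\{\eta=1\}$ | $f$ | $\emptyset$ | $\zeta$ |
| 4 | $D_{-1}\cap\{\eta=-1\}$ | $f$ | $\emptyset$ | $\zeta$ |

Set $a_j=d_{\sigma_j}(w-f_j)$. These functions depend only on $(\theta,w)$, and $a_2=a_3=a_4=|f-w|$.

**Lemma 3.3** *For each $j$ we have $a_j\mathbb 1_{A_j}\le4|g-w|$. Moreover, there are measurable functions $\alpha_j,\beta_j$, bounded by $8$ and depending only on $(\theta,w)$, such that for all sign functions $\zeta,\eta$,*
$$g-w=\sum_{j=1}^4\mathbb 1_{A_j}\,a_j\,(\alpha_j+\beta_j\zeta_j).$$

**Proof.** On $A$, the function $g-f'$ takes values in $\Gamma_\sigma$, so $a_1\le|g-w|$. On $A^c$ we have $g=f$. On $D_s\cap\{\eta=s\}$, either $g=f$, or $g=V_s$ and $|f-w|<4|V_s-w|$. This proves the first claim.

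Outside $D_s$, part 3 of Lemma 3.2 gives $|V_s-w|=a_1$. On $D_s$, using (3.2) and the fact that $d_\sigma$ is $1$-Lipschitz,
$$|V_s-w|\le7d_\sigma(f-f')+|f-w|\le7a_1+8|f-w| .$$
Hence $V_s-w=\psi_s\cdot(a_1+|f-w|\mathbb 1_{D_s})$, where $|\psi_s|\le8$ and $\psi_s$ depends only on $(\theta,w)$. Therefore
$$g-w=\mathbb 1_{A_1}a_1\psi_\eta+\mathbb 1_{A_2}a_2\,\mathrm{sgn}(f-w)+\mathbb 1_{A_3}a_3\,\psi_1\mathbb 1_A+\mathbb 1_{A_4}a_4\,\psi_{-1}\mathbb 1_A .$$
At a given $x$, the coefficient of $\mathbb 1_{A_j}a_j$ is bounded by $8$ and depends on $(\zeta,\eta)$ only through the single sign $\zeta_j(x)$. It can thus be written as $\alpha_j(x)+\beta_j(x)\zeta_j(x)$ with $|\alpha_j|,|\beta_j|\le8$. ∎

Now suppose that $|\sigma|<L$, and define functions $y_j,z_j$ by
$$y_j+sz_j=\sum_{l=0}^1\big(V_s[w,f_j,\sigma_jl]-w\big),\qquad s=\pm1.\tag{3.5}$$
Lemma 3.2 gives $\gamma a_j/6\le z_j\pm y_j\le6\gamma a_j$. Consequently $z_j\ge\gamma a_j/6$ and $|y_j|\le\frac{35}{36}z_j$. Set
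$$\varphi_j=\frac{72}{71}\cdot\frac{8\tau a_j\alpha_j-y_j}{z_j},\qquad\varphi_j'=72\cdot21\cdot\frac{8\tau a_j\beta_j}{z_j},$$
with both functions equal to $0$ where $a_j=0$ (there $y_j=z_j=0$). Since $64\tau a_j\le384\cdot10^{-6}z_j$, both take values in $[-1,1]$. By construction,
$$y_j+z_j\Big(\frac{71}{72}\varphi_j+\frac1{72}\cdot\frac{\varphi_j'\zeta_j}{21}\Big)=8\tau a_j(\alpha_j+\beta_j\zeta_j).\tag{3.6}$$

The functions $\varphi_j$ and $\varphi'_j$ depend on $(\theta,w)$ but not on $\zeta$ or $\eta$. Let $\Phi$ be the set of all of them, and let $\mathcal B$ consist of $\emptyset$, $\mathcal X$ and the sets
$$\{\varphi\ge k/n\},\qquad\varphi\in\Phi,\quad k=-n+1,\dots,n .$$
Then $|\mathcal B|\le(Mn)^C$. Let $H$ be the class given by Proposition 3.1, for which $\kappa\le C\log(Mn)$, and define
$$G=\{g_{\theta,\zeta,\eta}:\theta\text{ a frame},\ \zeta,\eta\in H\}.$$
This class is finite, and it is bounded by $2$ because of (3.3). It contains $F$: take $|\sigma|=1$, $\iota=1$ and $\zeta=-1$.

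### 3.4 Proof of part 1 of Theorem B

For $\varphi\in\Phi$,
$$\frac1{2n}\sum_{k=-n+1}^n\big(2\cdot\mathbb 1_{\{\varphi\ge k/n\}}-1\big)=\frac{\lfloor n\varphi\rfloor}n .$$
Also, part 2 of Proposition 3.1 gives $(2\cdot\mathbb 1_B-1)\zeta\in21\,\mathrm{conv}(H)$ for $B\in\mathcal B$ and $\zeta\in H$. Hence both $\varphi$ and $\varphi\zeta/21$ are within uniform distance $1/n$ of $\mathrm{conv}(H)$.

Let $g=g_{\theta,\zeta,\eta}\in G$ and $w\in F$, and suppose first that $|\sigma|<L$. For each $j$ there is then a probability measure $\mu_j$ on $H$ whose mean $\bar\xi_j$ is within $1/n$ of the expression in parentheses on the left of (3.6).

For $l\in\{0,1\}$ and $\xi\in H$, let $h_{j,l,\xi}$ equal $V_\xi[w,f_j,\sigma_jl]$ on $A_j$ and $w$ elsewhere. Since $H=-H$, each $A_j$ is either of the form $D'\cap\{\zeta'=1\}$ with $D'\in\mathcal D$ and $\zeta'\in H$, or the complement of such a set. Therefore $h_{j,l,\xi}\in G$.

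Let $\mu$ be the law of $h_{j,l,\xi}$ when $(j,l)$ is uniform and, given $j$, $\xi$ has law $\mu_j$. By (3.5),
$$\int(h-w)\,d\mu=\frac18\sum_{j=1}^4\mathbb 1_{A_j}(y_j+z_j\bar\xi_j).$$
Since $0\le z_j\le1$, (3.6) and Lemma 3.3 show that this is within $1/n$ of $\tau(g-w)$. Furthermore, by Lemmas 3.2 and 3.3,
$$(h_{j,l,\xi}-w)^2\le9\gamma^2a_j^2\mathbb 1_{A_j}\le144\gamma^2(g-w)^2\le\frac\tau2(g-w)^2 .$$

If $|\sigma|=L$, then $|g-f|\le1/n$ by (3.3). The function $f$ is represented in $G$ by a frame whose string has length $1<L$. The measure just constructed for $(f,w)$ therefore works for $(g,w)$, with additional errors of at most $C/n$. ∎

### 3.5 Proof of part 2 of Theorem B

There are at most $(Mn)^C$ frames, so it suffices to treat a single frame $\theta=(f,f',\sigma,D,\iota)$. Let $\mathcal P$ be a set of $N\ge2$ functions of $G$ with this frame, whose coordinate vectors are $\delta$-separated and have diameter at most $r$. Fix $g_0=g_{\theta,\zeta_0,\eta_0}\in\mathcal P$.

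Let $\Delta_i$ be the diameter of the set $\{f(x_i),V_{-1}(x_i),V_1(x_i)\}$. By the definition of the roundings, distinct elements of this set are at least $\Delta_i/8$ apart. Thus, for distinct $g,g'\in\mathcal P$,
$$\delta^2\le\sum_{i:\,g(x_i)\ne g'(x_i)}\Delta_i^2\le64r^2.\tag{3.7}$$

Let $I\subset\{i:\Delta_i>0\}$ and $T\ge0$. We first count the restrictions to $I$ of those $g=g_{\theta,\zeta,\eta}\in G$ that differ from $g_0$ in at most $T$ indices of $I$.

For $i\in I$, neither $V_1(x_i)$ nor $V_{-1}(x_i)$ equals $f(x_i)$. Hence $g(x_i)\ne f(x_i)$ exactly when $x_i\in A_\theta(\zeta)$. It follows that $\zeta$ differs from $\zeta_0$ in at most $T$ indices of $I_1=\{i\in I:x_i\in D\}$. The restriction of $\zeta$ to $I_1$ determines which $x_i$, $i\in I$, belong to $A_\theta(\zeta)$, and so it determines
$$I_2=\{i\in I:x_i\in A_\theta(\zeta),\ V_1(x_i)\ne V_{-1}(x_i)\}.$$
On $I_2$, if $\eta(x_i)\ne\eta_0(x_i)$ then $g(x_i)\ne g_0(x_i)$. So $\eta$ differs from $\eta_0$ in at most $T$ indices of $I_2$. The restrictions of $\zeta$ to $I_1$ and of $\eta$ to $I_2$ determine $g$ on $I$. Applying part 3 of Proposition 3.1 twice, the number of restrictions is at most
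$$(2+T/\kappa)^{C\kappa}.\tag{3.8}$$

Now put $\lambda=\delta^{-2}\log(4N)$, and include each index $i$ in $I$ independently with probability $1-e^{-\lambda\Delta_i^2}\le\lambda\Delta_i^2$. By (3.7), a given $g\in\mathcal P$ agrees on $I$ with some other member of $\mathcal P$ with probability at most $Ne^{-\lambda\delta^2}=1/4$. By (3.7) and Markov's inequality, it differs from $g_0$ in more than $T=256\lambda r^2$ indices of $I$ with probability at most $1/4$.

For some $I$, therefore, at least $N/2$ distinct restrictions are counted in (3.8). With $q=\kappa^{-1}\log(4N)$, this gives
$$q\le C\log\big(2+256\,q\,r^2/\delta^2\big).$$
Hence $q\le C\log(2r/\delta)$. Since $\kappa\le C\log(Mn)$, this completes the proof of Theorem B. ∎

## 4 Proof of Theorem A

We use the tail form of Dudley's inequality [17, Theorem 8.1.6]. Let $(W_v)$ be a process indexed by a finite set $\mathcal V\subset\ell_2^n$, with $\|W_v-W_{v'}\|_{\psi_2}\le\|v-v'\|_2$. Then for every $t\ge0$, with probability at least $1-2e^{-t^2}$,
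$$\max_{v,v'\in\mathcal V}|W_v-W_{v'}|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\delta)}\,d\delta+t\,\mathrm{diam}(\mathcal V)\Big),\tag{4.1}$$
where $\mathcal N(\mathcal V,\delta)$ is the covering number at scale $\delta$.

**Proof of Theorem A.** By scaling, assume that $b=1$, and let $G$ be given by Theorem B. Let $f^*$ minimize the risk in $F$, and set
$$\mathcal L_g=(Y-g)^2-(Y-f^*)^2=(g-f^*)^2-2(Y-f^*)(g-f^*).$$

Let $\hat g$ be any empirical minimizer in $G$, and let $\mu$ be the measure associated with $(\hat g,f^*)$. Since $|Y-f^*|\le2$, part 1 of Theorem B gives
$$P_n\mathcal L_{\hat g}\le\int P_n\mathcal L_h\,d\mu(h)\le\tau P_n\mathcal L_{\hat g}-\frac\tau2P_n(\hat g-f^*)^2+\frac{5c_1}n .$$
The term $\tau P_n\mathcal L_{\hat g}$ is nonpositive, because $f^*\in G$. Consequently
$$R(\hat g)-R(f^*)\le Z+\frac{5c_1}n,\qquad Z=\max_{g\in G}\Big[(P-P_n)\mathcal L_g-\frac\tau2P_n(g-f^*)^2\Big].\tag{4.2}$$

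With $\mathcal M_g=\mathcal L_g+\frac\tau4(g-f^*)^2$, we may rewrite $Z$ as
$$Z=\max_{g\in G}\Big[(P-P_n)\mathcal M_g-\frac\tau4(P+P_n)(g-f^*)^2\Big].$$
In $\mathbb Ee^{\lambda nZ}$, $\lambda>0$, use Jensen's inequality to replace $P$ by the empirical mean of an independent sample. The quadratic term is invariant under exchanging corresponding points of the two samples, so we may introduce independent Rademacher variables $\varepsilon_i$. Separating the samples by the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\lambda nZ}\le\mathbb E\exp\Big(\max_{g\in G}\sum_{i=1}^n\Big[2\lambda\varepsilon_i\mathcal M_g(X_i,Y_i)-\frac{\lambda\tau}2(g-f^*)^2(X_i)\Big]\Big).\tag{4.3}$$

Condition on the sample. The set $\mathcal V=\{((g-f^*)(X_i))_{i\le n}:g\in G\}$ lies in $[-3,3]^n$ and contains $0$. If $v$ corresponds to $g$, then $\mathcal M_g(X_i,Y_i)=\phi_i(v_i)$, where
$$\phi_i(t)=(1+\tau/4)t^2-2(Y_i-f^*(X_i))\,t$$
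is $12$-Lipschitz on $[-3,3]$. Thus $W_v=\sum_i\varepsilon_i\phi_i(v_i)$ satisfies $W_0=0$ and $\|W_v-W_{v'}\|_{\psi_2}\le C\|v-v'\|_2$.

Put $d=c_1\log(Mn)\ge1$ and $\mathcal V_r=\{v\in\mathcal V:\|v\|_2\le r\}$. By part 2 of Theorem B, $\mathcal N(\mathcal V_r,\delta)\le(4r/\delta)^d$ for $\delta\le2r$. The entropy integral of $\mathcal V_r$ is therefore at most $Cr\sqrt d$, and integrating the tail in (4.1) gives
$$\mathbb E_\varepsilon\exp\Big(2\lambda\max_{v\in\mathcal V_r}W_v\Big)\le C_2\exp\big(C_2\lambda r\sqrt d+C_2\lambda^2r^2\big).$$

Choose $\lambda=\tau/(16C_2)$. Split $\mathcal V$ into $\mathcal V_{\sqrt d}$ and the shells $2^{k-1}\sqrt d<\|v\|_2\le2^k\sqrt d$, $k\ge1$. On the $k$-th shell, the quadratic term in (4.3) is at most $-\lambda\tau4^kd/8$. The conditional expectation in (4.3) is thus bounded by
$$e^{Cd}+C_2\sum_{k\ge1}\exp\Big(\lambda d\big(C_22^k-\tau4^k/16\big)\Big)\le e^{C_3d}.$$
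By Markov's inequality, $Z\le(C_3d+u)/(\lambda n)$ with probability at least $1-e^{-u}$. Together with (4.2), this proves the theorem. ∎
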